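\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathrm P}
\newcommand{\df}{\,\mathrm d f}
\newcommand{\im}{\mathrm i}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vv}{\mathbf v}
\newcommand{\mC}{\mathbf C}

\begin{document}

\title{Nearest Neighbor Random Process Clustering:\\ A Short Proof via Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tschannen and B\"olcskei gave a condition under which two algorithms, nearest neighbor process clustering (NNPC) and $k$-means (KM), succeed on $N$ noisy length-$M$ observations of stationary Gaussian processes. We give a short, self-contained proof of their guarantee. A scalar Chernoff bound controls the finitely many sample autocorrelations, and Parseval's identity turns this into a bound on the integrated error of the spectral estimates. No estimate at an individual frequency, and no supremum of the error over frequencies, is needed. The proof also strengthens the result. The window constant $A\ge1$ in the clustering condition is replaced by $\sqrt A$, and the bound on the failure probability drops from $2N/M^2$ to $2N/M^3$.
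\end{abstract}

\section{Introduction}

Suppose that each of $N$ noisy recordings of length $M$ was produced by one of $L$ unknown stationary processes. The task is to group together the recordings that share a source. A natural approach is to estimate the power spectral density (PSD) of each recording and compare the estimates. One then wants to know how different the true PSDs must be for this to work at a given length and noise level.

Early analyses of process clustering, based on spectral divergences \cite{kakizawa} or on the distributional distance \cite{ryabko}, mainly address the limit $M\to\infty$. Tschannen and B\"olcskei \cite{tb15} stated an explicit finite-$M$ guarantee for two algorithms that use the $L^1$-distance between Blackman-Tukey (BT) PSD estimates. They later extended it to missing entries, with larger constants \cite{tb17}.

The proof in \cite{tb15} bounds the $L^1$ estimation error by the $L^\infty$ error. It writes the random part of the error at frequency $f$ as a quadratic form built from an $f$-dependent Toeplitz matrix, estimates the spectral and Frobenius norms of this form, and invokes a concentration inequality. That inequality applies to one $f$ at a time, whereas the proof uses its conclusion for the supremum over $f$. This step requires a further argument, such as a discretization, which \cite{tb15} does not supply. Lamperski \cite{lamperski} proves uniform bounds for the BT estimator, with other constants and with an additional logarithmic term relative to his pointwise bounds.

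\paragraph*{Contributions}
We prove the guarantees of \cite{tb15} by passing through $L^2$ instead of $L^\infty$. In $L^2$ the errors at different lags are orthogonal, so it suffices to control $M$ numbers per observation, namely its sample autocorrelations. The probabilistic step then involves neither the frequency nor the window. This removes the family of Toeplitz matrices, their norm estimates, and the supremum. The window's effect on the random error is captured by its energy, which is at most $A$. The one tail bound we need is derived in a few lines, and no result from the literature on concentration or spectral estimation is assumed.

The individual tools are standard. Squared-error analysis of spectral estimates is classical \cite{parzen}, and nonasymptotic $L^2$ risk bounds appear in \cite{comte}. Sample covariances are controlled through the peak of the PSD in \cite[Props.~2.3, 2.4]{basu}, and our Chernoff computation is the usual one for weighted $\chi^2$ sums \cite[Lem.~1]{laurent}. From \cite{tb15} we keep the whitening of the observations, the split into bias and fluctuation, and the reduction of both guarantees to a separation property, which for KM goes back to \cite{ryabko}. What we add is the observation that lag-by-lag control yields the entire theorem, with room to spare.

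\paragraph*{Notation}
Vectors and matrices are set in boldface, $[N]\coloneqq\{1,\dots,N\}$, and $a_+\coloneqq\max\{a,0\}$. We write $\|\cdot\|_p$ for the $\ell^p$-norm of a vector or sequence and for the $L^p$-norm of a function on $[0,1)$. The unit impulse is $\delta[m]$, and logarithms are natural.

\section{Formal problem statement and algorithms}\label{sec:problem}

The setting is that of \cite{tb15}. Observation $\vx_i=(x_i[1],\dots,x_i[M])^T\in\mathbb R^M$, $i\in[N]$, has an unknown label $\ell_i\in[L]$, which specifies its generative process $X^{(\ell_i)}$. Label $\ell$ occurs $n_\ell\ge1$ times. The goal is to recover the partition of $[N]$ by label. We take $L,M\ge2$, as the results are otherwise trivial.

The sample autocorrelations and the BT estimate of $\vx_i$ are
\begin{align*}
\hat r_i[m]&\coloneqq\frac1M\sum_{n=1}^{M-|m|}x_i[n+|m|]\,x_i[n],\\
\hat s_i(f)&\coloneqq\sum_{m\in\mathbb Z}g[m]\,\hat r_i[m]\,e^{-\im2\pi fm},
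\end{align*}
where $\hat r_i[m]=0$ for $|m|\ge M$. The window $g$ is even and satisfies $g[0]=1$. Its discrete-time Fourier transform $\gamma$ obeys $0\le\gamma(f)\le A$. Since $\int_0^1\gamma(f)\df=g[0]=1$, we have $A\ge1$.

With $s^{(\ell)}$ the PSD of $X^{(\ell)}$, distances between processes and between observations are defined by
\begin{align*}
d(X^{(k)},X^{(\ell)})&\coloneqq\tfrac12\|s^{(k)}-s^{(\ell)}\|_1,\\
d(\vx_i,\vx_j)&\coloneqq\tfrac12\|\hat s_i-\hat s_j\|_1 .
\end{align*}
In both algorithms below, ties may be broken arbitrarily.

\smallskip
\noindent{\bf The NNPC algorithm \cite{tb15}.}
{\it The inputs are the observations, $L$, and a positive integer $q$.\\
{\bf Step 1:} For each $i$, let $\mathcal T_i\subseteq[N]\setminus\{i\}$ index the $q$ other observations closest to $\vx_i$ in the distance $d$.\\
{\bf Step 2:} Put $\mathbf Z_{i,j}=\exp(-2d(\vx_i,\vx_j))$ for $j\in\mathcal T_i$, and $\mathbf Z_{i,j}=0$ otherwise. Let $G$ be the graph on $[N]$ with adjacency matrix $\mathbf Z+\mathbf Z^T$.\\
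{\bf Step 3:} Split $G$ into $L$ parts by normalized spectral clustering \cite{luxburg}.}

\smallskip
\noindent{\bf The KM algorithm \cite{ryabko,tb15}.}
{\it The inputs are the observations and $L$.\\
{\bf Step 1:} Take $\vx_1$ as the first center.\\
{\bf Step 2:} Until there are $L$ centers, add an observation whose distance $d$ to the nearest existing center is largest.\\
{\bf Step 3:} Assign each observation to its nearest center.}

\section{Performance results}\label{sec:results}

We use the data model of \cite{tb15} without change. Each $X^{(\ell)}$ is a real, zero-mean, stationary Gaussian process with $\int_0^1s^{(\ell)}(f)\df=1$. Its autocorrelation function $r^{(\ell)}[m]=\int_0^1s^{(\ell)}(f)e^{\im2\pi fm}\df$ is absolutely summable. An observation with label $\ell$ consists of $M$ consecutive samples of $X^{(\ell)}+W^{(\ell)}$, where $W^{(\ell)}$ is zero-mean white Gaussian noise of variance $\sigma^2$, independent of $X^{(\ell)}$. Different observations may be arbitrarily dependent. Set
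\begin{align*}
B&\coloneqq\max_{\ell\in[L]}\,\sup_{f\in[0,1)}s^{(\ell)}(f),\\
h[m]&\coloneqq1-g[m]\,(1-|m|/M)_+,\\
\mu_{\max}&\coloneqq\max_{\ell\in[L]}\sum_{m\in\mathbb Z}|h[m]|\,|r^{(\ell)}[m]| .
\end{align*}
As in \cite{tb15}, success of NNPC refers to the following property.

\begin{definition}[No False Connections Property]
The graph $G$ has no false connections (NFC) if the two endpoints of every edge have the same label.
\end{definition}

\begin{thm}\label{thm:nnpc}
In the data model above, suppose that $q\le\min_{\ell\in[L]}(n_\ell-1)$ and that the clustering condition
\begin{multline}\label{eq:cond}
\min_{k\ne\ell}d(X^{(k)},X^{(\ell)})\\
>8\sqrt A\,(B+\sigma^2)\sqrt{\frac{2\log M}{M}}+2\mu_{\max}
\end{multline}
holds. Then $G$ has NFC with probability at least $1-2N/M^3$.
\end{thm}

For KM the same condition gives exact recovery.

\begin{thm}\label{thm:km}
In the data model above, suppose that \eqref{eq:cond} holds. Then KM returns the partition by label with probability at least $1-2N/M^3$.
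\end{thm}

Both theorems are proved in the Appendix. Theorems 1 and 2 of \cite{tb15} are the same statements with $A$ in place of $\sqrt A$ and $M^2$ in place of $M^3$. They follow at once, because $A\ge1$.

The smaller window constant improves the separation that can be certified. To see this, fix the noise variance and an upper bound on $\sum_m(1+|m|)|r^{(\ell)}[m]|$, and take the Bartlett window $g[m]=(1-|m|/w)_+$ of integer width $w\le M$. Then $A=w$ and $0\le h[m]\le2|m|/w$, so the right-hand side of \eqref{eq:cond} is $O(\sqrt{w\log(M)/M}+1/w)$. Optimizing $w$ gives $O((\log(M)/M)^{1/3})$. The same calculation for the condition in \cite{tb15} gives the exponent $1/4$.

\appendix

Throughout, let
\[
K\coloneqq B+\sigma^2,\qquad\tau\coloneqq\sqrt{2\log(M)/M},
\]
and $\varepsilon\coloneqq4\sqrt AK\tau+\mu_{\max}$. Condition \eqref{eq:cond} says that distinct processes are more than $2\varepsilon$ apart. Both guarantees rest on the following separation property, which implies \cite[Thm.~3]{tb15} and is proved last.

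\begin{thm}\label{thm:sep}
In the data model of Section~\ref{sec:results}, suppose that \eqref{eq:cond} holds. Then, with probability at least $1-2N/M^3$, for all $i,j\in[N]$,
\begin{equation}\label{eq:sep}
d(\vx_i,\vx_j)\le\varepsilon\quad\Longleftrightarrow\quad\ell_i=\ell_j .
\end{equation}
\end{thm}

\paragraph*{Proof of Theorem \ref{thm:nnpc}}
At least $q$ other observations share the label of $\vx_i$. By \eqref{eq:sep}, they are strictly closer to $\vx_i$ than every observation with a different label. Hence all $j\in\mathcal T_i$ have $\ell_j=\ell_i$, which gives NFC. \hfill$\square$

\paragraph*{Proof of Theorem \ref{thm:km}}
By \eqref{eq:sep}, an observation is within $\varepsilon$ of an existing center exactly when its label already occurs among the centers. As long as a label is missing, the farthest observation therefore has a new label. Thus the $L$ centers carry all $L$ labels. Each observation is then within $\varepsilon$ of the center with its own label and of no other center. \hfill$\square$

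\paragraph*{Proof of Theorem \ref{thm:sep}}
The PSDs have unit integral, so $K\ge1$ and the left-hand side of \eqref{eq:cond} is at most $1$. As $A\ge1$, condition \eqref{eq:cond} forces $\tau<1/8$.

\smallskip
\emph{Step 1: One lag at a time.}
We show that, with probability at least $1-2N/M^3$,
\begin{equation}\label{eq:lags}
\big|\hat r_i[m]-\E\hat r_i[m]\big|\le4K\tau\quad\text{for all }i\in[N],\ m\in\mathbb Z .
\end{equation}
Fix $i$ and $0\le m<M$. In distribution, $\vx_i=\mC\vy$, where $\vy$ is standard normal in $\mathbb R^M$ and $\mC$ is the symmetric square root of the covariance matrix of $\vx_i$. For every $\vv\in\mathbb R^M$,
\begin{align*}
\|\mC\vv\|_2^2&=\int_0^1\big(s^{(\ell_i)}(f)+\sigma^2\big)\Big|\sum_{n=1}^Mv_ne^{\im2\pi fn}\Big|^2\df\\
&\le K\|\vv\|_2^2 .
\end{align*}
Together with the Cauchy-Schwarz inequality, this gives $M|\hat r_i[m]|\le\|\vx_i\|_2^2\le K\|\vy\|_2^2$ for every value of $\vy$. So $M\hat r_i[m]/K$ is a real quadratic form in $\vy$ with eigenvalues $\lambda_1,\dots,\lambda_M\in[-1,1]$. By rotation invariance of $\vy$, the variable $M(\hat r_i[m]-\E\hat r_i[m])/K$ is distributed as
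\[
S\coloneqq\sum_{n=1}^M\lambda_n(y_n^2-1).
\]
For $|t|\le1/4$ we have
\begin{align*}
\log\E e^{t(y_n^2-1)}&=-t-\tfrac12\log(1-2t)\\
&=\sum_{k\ge2}\frac{(2t)^k}{2k}\le\frac{t^2}{1-2|t|}\le2t^2 .
\end{align*}
Taking $t=\pm\tau\lambda_n$ and using Markov's inequality, we get
\[
\PR[\pm S>4M\tau]\le e^{-4M\tau^2}\,\E e^{\pm\tau S}\le e^{-2M\tau^2}=M^{-4}.
\]
A union bound over two signs, $M$ lags, and $N$ observations proves \eqref{eq:lags}, since $\hat r_i$ is even and vanishes for $|m|\ge M$.

\smallskip
\emph{Step 2: Parseval's identity.}
Assume \eqref{eq:lags}. The energy of the window satisfies
\[
\|g\|_2^2=\int_0^1\gamma(f)^2\df\le A\int_0^1\gamma(f)\df=A .
\]
Since $\E\hat r_i[m]=(1-|m|/M)_+\,r^{(\ell_i)}[m]+\sigma^2\delta[m]$ and $g[0]=1$, the error $e_i\coloneqq\hat s_i-s^{(\ell_i)}-\sigma^2$ has Fourier coefficients
\[
g[m]\big(\hat r_i[m]-\E\hat r_i[m]\big)-h[m]\,r^{(\ell_i)}[m].
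\]
Parseval's identity and $\|h\,r^{(\ell_i)}\|_2\le\|h\,r^{(\ell_i)}\|_1\le\mu_{\max}$ now yield
\[
\|e_i\|_1\le\|e_i\|_2\le4K\tau\|g\|_2+\|h\,r^{(\ell_i)}\|_2\le\varepsilon .
\]
Finally, $\hat s_i-\hat s_j=s^{(\ell_i)}-s^{(\ell_j)}+e_i-e_j$, so that
\[
\big|d(\vx_i,\vx_j)-d(X^{(\ell_i)},X^{(\ell_j)})\big|\le\tfrac12\|e_i-e_j\|_1\le\varepsilon .
\]
The distance $d(X^{(\ell_i)},X^{(\ell_j)})$ is $0$ if $\ell_i=\ell_j$ and exceeds $2\varepsilon$ otherwise. This proves \eqref{eq:sep}. \hfill$\square$

\end{document}
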